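# Exact removal of covariance batch effects from Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance adjustment is meant to turn several batches into one homogeneous sample. We show that for Gaussian data this can be done exactly. Consider two batches of $n\ge 5p+3$ arrays on $p$ genes, with arbitrary unknown means and nonsingular covariance matrices. We construct a randomized affine adjustment that returns $2n-8p$ exactly independent, centered normal arrays, whose common covariance is the matrix geometric mean of the two population covariances. The loss has the optimal order: an exact procedure that preserves the covariance in the absence of a batch effect returns at most $\max(n,2n-p)$ arrays. For two batches and fixed $p$, the weighted geometric mean is the only target that loses a vanishing fraction of the data. A pooled target never gives more arrays than the smallest batch. For any number of batches of any sizes, a loss of order $p$ per batch, up to a logarithm, suffices. If every batch has fewer arrays than genes, exact merging with unrestricted covariances cannot improve on the largest batch. Under a known block structure, the block size replaces $p$ in the construction.

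**Keywords:** batch effect; comparison of experiments; complete monotonicity; matrix geometric mean; Wishart distribution

## 1. Introduction

Expression studies are merged so that they can be analyzed as though one laboratory had produced all of the arrays. Batch effects prevent this, and they can change the dependence between genes as well as the location and scale of each gene.

The empirical Bayes method of Johnson *et al.* [2] corrects locations and scales. Lee, Dobbin and Ahn [1] also correct the dependence. They multiply batch $i$ by an estimate of $\Sigma^{*1/2}\Sigma_i^{-1/2}$, where the target $\Sigma^*$ is the covariance of a preferred batch or a pooled covariance. Under a model with $q$ factors and further spectral assumptions, they give the rate $o_p\{(p^4q^5\log n/n)^{1/2}\}$ for this estimate. Related adjustments are used in neuroimaging [3] and domain adaptation [4], and Cao and Ma [5] give rate-optimal batch correction in a Gaussian mixture model.

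An accurate adjustment matrix does not make the merged data a random sample. The arrays become dependent, and treating them as ordinary observations can exaggerate confidence [6]. We therefore take literally the goal in [1] of a merged data set with no batch bias. Can the adjusted arrays have exactly the joint law of a sample from one batch? If so, how many can be kept, and what should $\Sigma^*$ be?

For a single gene, a classical identity suggests an answer. For independent chi-squared variables, Legendre's duplication formula gives $2(\chi^2_\nu\chi^2_{\nu+1})^{1/2}\sim\chi^2_{2\nu}$ [10]. The geometric mean of two sums of squares thus behaves like a sum of squares from nearly the combined sample.

The direct matrix analogue fails. Suppose the population covariances are $D=\mathrm{diag}(d_j)$ and $D^{-1}$. To first order, entry $(j,l)$ of the geometric mean of the sample covariances fluctuates $2(d_jd_l)^{1/2}/(d_j+d_l)$ times as much as the Wishart law requires. Noise must be added, in an amount that depends on the unknown parameters.

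Our main result is that this noise can be supplied exactly, with no estimation error, at a cost of $4p$ arrays per batch. We also prove that a cost of order $p$ is unavoidable, and that for two batches every target other than the weighted geometric mean loses a fixed fraction of the data.

The problem is a comparison of experiments in the sense of Blackwell [7]. The closest work known to us is on sample amplification [8], which approximately enlarges a sample from one distribution, and on thinning a Wishart matrix [9], which exactly splits one. We borrow from both the device of transforming a sufficient statistic and then regenerating the sample. Neither combines different populations. Matrix means have been studied as estimators [11, 12], which does not give their exact simulation. The positivity question behind our construction is of the kind studied by Scott and Sokal [13] and Wei [14].

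Section 2 defines the problem and the procedure. Section 3 states the results, Section 4 applies them to the study designs in [1], and Section 5 discusses their limits.

## 2. Batch effect removal by exact merging

### 2.1. Ideal merged data

We observe independent arrays $Y_{ij}\sim N_p(\mu_i,\Sigma_i)$, for $i=1,\dots,K$ and $j=1,\dots,n_i$, and put $N=\sum n_i$. The means are unknown, and the $\Sigma_i$ range over the whole cone $\mathcal P$ of real positive definite matrices.

A *target* is a map $F:\mathcal P^K\to\mathcal P$ with $F(\Sigma,\dots,\Sigma)=\Sigma$. This condition says that the covariance is preserved when there is no batch effect. It rules out discarding the data and simulating from a fixed law.

**Definition.** An *exact merger of size $m$* with target $F$ is a randomized function of the data, not depending on the parameters, whose output is $m$ independent $N_p(0,\Sigma^*)$ vectors for every parameter value, where $\Sigma^*=F(\Sigma_1,\dots,\Sigma_K)$.

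Any prescribed mean can be added afterwards. Every test or confidence region that is exact for a normal sample is exact for the merged data.

We write $|\cdot|$ for the determinant of a matrix and $\|\cdot\|$ for the Frobenius norm. Put

$$A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2},\qquad d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.$$

The curve $t\mapsto A\#_tB$ is the geodesic for the congruence-invariant metric $d$, and it commutes with congruence and inversion [15]. The geometric mean is $A\#B=A\#_{1/2}B$. For positive weights summing to one, the Karcher mean $\Lambda_w$ minimizes $\sum w_id(\cdot,\Sigma_i)^2$. It is homogeneous, commutes with inversion, has determinant $\prod|\Sigma_i|^{w_i}$, and equals $\Sigma_1\#_{w_2}\Sigma_2$ when $K=2$.

### 2.2. Sampling from the geometric mean

Let $\dagger$ denote conjugate transposition and $\mathcal H$ the cone of Hermitian positive definite matrices. For $a>p-1$, the complex Wishart law $CW_a(C)$ has density proportional to $|C|^{-a}|V|^{a-p}e^{-\operatorname{tr}C^{-1}V}$ on $\mathcal H$ [16].

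Suppose we have $\nu\ge5p-1$ independent vectors from each of $N_p(0,\Sigma_1)$ and $N_p(0,\Sigma_2)$. Set

$$k=\lfloor\nu/2\rfloor,\qquad a=3p/2-1,\qquad r=2k-4p+2\ge p .$$

Let $g(V_1,V_2)=\tilde J(V_1,V_2)|V_1V_2|^{a-p}$ on $\mathcal H^2$, and $g=0$ elsewhere. Here $\tilde J$ is the explicit positive function in (7) below.

*Step 1.* In each sample, pair the vectors as $z=(x+\mathrm ix')/\sqrt2$ and form $W_i=\sum zz^\dagger\sim CW_k(\Sigma_i)$.

*Step 2.* Writing $S=X_1^\dagger X_2+X_2^\dagger X_1$, draw complex $p\times p$ matrices $X_1,X_2$ from the density proportional to

$$\pi(X_1,X_2\mid W)=1\{S\succ0\}\,|S|^{r-p}\,\frac{g(W_1-X_1^\dagger X_1,\;W_2-X_2^\dagger X_2)}{|W_1W_2|^{k-p}}. \tag{1}$$

*Step 3.* Draw a uniformly distributed complex $p\times r$ matrix $Q$ with orthonormal rows. Return the real and imaginary parts of the columns of $(2S)^{1/2}Q$.

Lemma 3 shows that these $2r$ vectors are independent $N_p(0,\Sigma_1\#\Sigma_2)$.

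### 2.3. Adjustment of the observed arrays

The centered scatter matrix of batch $i$ yields $n_i-1$ independent $N_p(0,\Sigma_i)$ vectors, by multiplying its square root by a fresh uniform orthonormal frame. All our mergers start from these scatter matrices and use the data in no other way. Their output can therefore be attached to the original arrays.

Choose $m_i$ with $p+3\le m_i\le n_i$ and $\sum m_i\le m$, and assign $m_i$ of the output vectors to batch $i$. Let $\bar\xi_i$ and $\hat\Sigma_i^*$ be their sample mean and unbiased sample covariance. Let $\bar Y_i$ and $\hat\Sigma_i$ be those of the first $m_i$ arrays of the batch. The adjusted arrays are

$$\tilde Y_{ij}=\hat\Sigma_i^{*1/2}\hat\Sigma_i^{-1/2}(Y_{ij}-\bar Y_i)+\bar\xi_i,\qquad j\le m_i. \tag{2}$$

This has the affine form used in [1]. The ideal adjustment of [1], with target mean zero, is $Y_{ij}^*=\Sigma^{*1/2}\Sigma_i^{-1/2}(Y_{ij}-\mu_i)$.

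## 3. Theoretical properties

All results concern the Gaussian model of Section 2.1. No bounds on eigenvalues or on the size of the batch effect are assumed. The proofs are in the Appendix.

**Theorem 1 (Exact merging).** If $K=2$ and $n_1=n_2=n\ge5p$, there is an exact merger of size $2n-8p$ with target $\Sigma_1\#\Sigma_2$. If $K\ge2$ is a power of two and all $n_i=n\ge8p$, there is one of size $N-8(K-1)p$ whose target is an iterated geometric mean.

**Theorem 2 (Arbitrary batch sizes).**

(a) Let $m=\sum_i\max\{0,\lfloor n_i-8p\log_2(2+2n_i/p)\rfloor\}$. If $m\ge p$, there is an exact merger of size $m$ whose target is an iterated geometric mean.

(b) Let $M=Kp(p+1)/2$. If $m\ge p$ and $n_i\ge w_im+5(M+2)^3$ for all $i$, there is an exact merger of size $m$ with target $\Lambda_w$.

Part (b) is crude in $p$, but its loss does not grow with the sample sizes. The next result shows that the adjusted arrays still represent the original subjects.

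**Proposition 1 (Distance from the ideal adjustment).** For each merger in Theorems 1 and 2, the arrays (2) are independent $N_p(0,\Sigma^*)$, and

$$\frac1{pm_i}\sum_{j\le m_i}\mathrm E\|\Sigma^{*-1/2}(\tilde Y_{ij}-Y_{ij}^*)\|^2\le\frac{4(p+2)}{m_i-p-2}.$$

We now turn to limits on all procedures. They hold even when the means are known.

**Theorem 3 (Limits of exact merging).** Suppose that an exact merger of size $m$ with target $F$ exists.

(a) If $K=2$, then $m\le\max\{n_1,n_2,N-p\}$.

(b) If $n_i<p$ for all $i$, then $m\le\max_in_i$.

(c) If $F=\sum c_i\Sigma_i$ with constants $c_i\ge0$, then $m\le\min\{n_i:c_i>0\}$.

(d) If $|F|=\prod|\Sigma_i|^{w_i}$ with all $w_i>0$, and $m$ and all $n_i$ are at least $p$, then $m\le N-(K-1)(p+1)/2$.

Part (c) covers both targets proposed in [1]. Theorem 1 and part (a) give the order of the optimal loss.

**Corollary 1.** For two batches of size $n$, the largest size $m_{\max}$ of an exact merger, over all targets, satisfies

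$$\max\{n-1,\;2n-8p\}\le m_{\max}\le\max\{n,\;2n-p\}.$$

The target is forced even if exactness is required only in the limit.

**Theorem 4 (Uniqueness of the target).** Fix $p$, $K$ and a target $F$. Let $N\to\infty$ with $n_i/N\to w_i>0$ and $m/N\to1$. Suppose some randomized procedures have output within total variation $o(1)$ of $N_p(0,F)^{\otimes m}$, uniformly for $\mu_i=0$ and covariances in compact subsets of $\mathcal P^K$. Then $|F|=\prod|\Sigma_i|^{w_i}$. If $K=2$, then $F=\Sigma_1\#_{w_2}\Sigma_2$.

By Theorem 2(b), the Karcher mean does attain $m/N\to1$, with exact output. For $K$ equal batches, Theorems 3(d) and 4 show that, as $n$ grows, a fixed target loses either a fixed fraction of the arrays or at least $(K-1)(p+1)/2$ of them. In this sense the second statement of Theorem 1 also has the optimal order.

By Theorem 3(b), structure is necessary when genes outnumber arrays. The following structure is sufficient.

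**Corollary 2.** Suppose $\Sigma_1$ and $\Sigma_2$ are block diagonal in a known orthonormal basis, with known common blocks of size at most $q$, and $n_1=n_2=n\ge5q+3$. For every $p$, blockwise adjustment gives $2n-8q$ independent $N_p(0,\Sigma_1\#\Sigma_2)$ arrays. The error in Proposition 1 is at most $4(q+2)/(n-5q-2)$.

## 4. Gene expression examples

The following are calculations for the designs in [1] under the Gaussian model; we do not reanalyze the data.

The breast cancer batches have 286, 245 and 198 arrays, and $p=4364$. With unrestricted covariances, an exact merger returns at most 286 of the 729 arrays. With the pooled target it returns at most 198, even for a single gene. For the 443 lung cancer arrays, the corresponding bounds are 178 and 79.

For a panel of ten genes, the two largest breast cancer batches give $2\cdot245-80=410$ exactly independent arrays. The same number is available for all 4364 genes if they form ten known disjoint sets and the covariances are invariant under permutations within each set. In that case the set means form one block of size ten, and orthonormal contrasts within sets form blocks of size one.

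## 5. Discussion

Two Gaussian batches of equal size can be made exactly homogeneous for the price of a number of arrays proportional to the dimension. The price does not depend on how different the batches are. The target, which may look like a convention, determines whether merging increases the sample size at all.

The construction is randomized and relies on normality. Exactness concerns the expression arrays; we make no claim about their joint law with an associated clinical outcome. The density (1) is explicit, but we have not shown that it can be sampled in time polynomial in $p$.

Three questions remain open: the best constant, between 1 and 8, in Corollary 1; whether the logarithm in Theorem 2(a) can be removed; and what is possible in the factor model of [1] with unknown loadings.

## Appendix

For $A,B\in\mathcal H$, let $d_1^2,\dots,d_p^2$ be the eigenvalues of $AB^{-1}$, with $d_j>0$, and put

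$$J(A,B)=\prod_{j<l}\frac{(d_j+d_l)^2}{d_jd_l}.$$

**Lemma 1 (An integral for the geometric mean).** There is $c_p>0$ such that, for all $A,B\in\mathcal H$ and all measurable $h\ge0$ vanishing outside $\mathcal H$,

$$\iint h(X_1^\dagger X_2+X_2^\dagger X_1)\,e^{-\operatorname{tr}(AX_1^\dagger X_1+BX_2^\dagger X_2)}dX_1dX_2=\frac{c_p}{|G|^pJ(A,B)}\int_{\mathcal H}h(S)e^{-\operatorname{tr}GS}dS.$$

Here $G=A\#B$, and $X_1,X_2$ range over complex $p\times p$ matrices.

**Lemma 2 (A positive unbiased estimator of $J$).** Let $a>3(p-1)/2$. There is a positive function $\tilde J$ such that $\mathrm E\tilde J(V_1,V_2)=J(A,B)$ whenever $V_1\sim CW_a(A^{-1})$ and $V_2\sim CW_a(B^{-1})$ are independent.

**Lemma 3 (Duplication).** For $\nu\ge5p-1$, Steps 1–3 are almost surely well defined and return at least $2\nu-8p+2$ independent $N_p(0,\Sigma_1\#\Sigma_2)$ vectors.

**Lemma 4 (Positivity for large exponents).** Let $\psi$ be holomorphic, with $\operatorname{Re}\psi\ge0$, on the $K$-tuples of complex symmetric matrices with real parts in $\mathcal P$. Suppose $\psi$ is real and homogeneous of degree one on $\mathcal P^K$. If all $a_i\ge2(M+2)^3$, then $\Psi(\Omega)=e^{-\psi(\Omega)}\prod|\Omega_i|^{-a_i}$ is the Laplace transform of a nonnegative continuous function on $\mathcal P^K$.

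**Lemma 5 (Contraction).** The target of an exact merger satisfies, for all $\boldsymbol\Sigma,\boldsymbol\Sigma'\in\mathcal P^K$,

$$m\,d\{F(\boldsymbol\Sigma),F(\boldsymbol\Sigma')\}^2\le\sum n_i\,d(\Sigma_i,\Sigma_i')^2 .$$

Under the assumptions of Theorem 4, the same holds with $m$ replaced by $1$ and $n_i$ by $w_i$.

Lemma 1 produces the Wishart exponent for the geometric mean, together with an unwanted factor $1/J$. Lemma 2 cancels that factor, and completeness then gives Lemma 3. Lemma 4 is used only for Theorem 2(b). It is a variant of Wei's positivity theorem [14], and we claim no novelty for the saddle-point method in its proof.

**Proof of Lemma 1.** Write $A=CDC^\dagger$ and $B=CD^{-1}C^\dagger$ with $D=\mathrm{diag}(d_j)$, so that $G=CC^\dagger$. The substitutions $X_i\mapsto X_iC$ and $S\mapsto C^\dagger SC$ each have Jacobian $|G|^p$. It therefore suffices to treat $A=D$, $B=D^{-1}$ and $G=I$.

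Put $X_1=X$, $X_2=XD+V$ and $\mathcal L(T)=TD+DT$. Then

$$S=\mathcal L(X^\dagger X)+X^\dagger V+V^\dagger X,\qquad \operatorname{tr}(DX_1^\dagger X_1+D^{-1}X_2^\dagger X_2)=\operatorname{tr}S+\operatorname{tr}D^{-1}V^\dagger V. \tag{3}$$

Fix $V$, and for real $\tau$ let $\Phi_\tau(X)=\mathcal L(X^\dagger X)+\tau(X^\dagger V+V^\dagger X)$. We show that the image of Lebesgue measure under $\Phi_\tau$, restricted to $\mathcal H$, has a constant density that does not depend on $\tau$ or $V$.

*The case $\tau=0$.* The image of $dX$ under $X\mapsto X^\dagger X$ is a constant multiple of Lebesgue measure on $\mathcal H$, as the density of $CW_p(I)$ shows. Since $\mathcal L^{-1}(S)=\int_0^\infty e^{-tD}Se^{-tD}dt$, we have $\mathcal H\subset\mathcal L(\mathcal H)$. Also

$$\det\mathcal L=\prod_{j,l}(d_j+d_l)=2^p|D|^pJ.$$

The density on $\mathcal H$ is thus $c'_p/(|D|^pJ)$.

*Analyticity in $\tau$.* The bound $\operatorname{tr}\Phi_\tau(X)\ge2(\min_jd_j)\|X\|^2-2|\tau|\|V\|\|X\|$ shows that $(\tau,X)\mapsto(\tau,\Phi_\tau(X))$ is proper. Suppose $S=\Phi_\tau(X)\succ0$ and $T\ne0$ is Hermitian. Differentiating in the direction $XT$ gives

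$$\operatorname{tr}\{T\,\mathrm d\Phi_\tau[XT]\}=\operatorname{tr}(TST)+2\|XTD^{1/2}\|^2>0.$$

Hence $\mathrm d\Phi_\tau$ is onto at $X$. By the coarea formula, the density $\rho(\tau,S)$ is an integral over the compact fiber $\Phi_\tau^{-1}(S)$, and it is smooth on $\mathbb R\times\mathcal H$.

For fixed $S$, the fibers are carried onto one another by the flow of $\dot X=-(\mathrm d\Phi_\tau)^+\partial_\tau\Phi_\tau$, where $+$ denotes the pseudoinverse. This vector field is real analytic. Thus $\rho(\tau,S)$ is the integral of a jointly analytic function over a fixed compact manifold, and it is analytic in $\tau\in\mathbb R$.

*The Taylor coefficients vanish.* For $h\in C_c^\infty(\mathcal H)$ and $s\ge1$,

$$\int h(S)\,\partial_\tau^s\rho(0,S)\,dS=\sum_{|\beta|=s}\int(\partial^\beta h)\{\mathcal L(X^\dagger X)\}\,Q_\beta(X)\,dX,$$

where $Q_\beta$ is a polynomial of degree at most $s$ in the real and imaginary parts of $X$. We may average $Q_\beta$ over $X\mapsto UX$ with $U$ unitary. By the first fundamental theorem of invariant theory [18], the average is a polynomial in $X^\dagger X$ of degree at most $s/2$.

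By the case $\tau=0$, each term therefore has the form $\int(\partial^\beta h)(S)P_\beta(S)\,dS$, with $P_\beta$ a polynomial of degree at most $s/2<s$. Integration by parts shows that it is zero. Hence $\rho(1,S)=\rho(0,S)$.

Finally, use (3) and $\int e^{-\operatorname{tr}D^{-1}V^\dagger V}dV=\pi^{p^2}|D|^p$. ∎

**Proof of Lemma 2.** Let $\Delta(\lambda)=\prod_{j<l}(\lambda_j-\lambda_l)$. For real $\alpha_1>\dots>\alpha_p$, put

$$\phi_\alpha(\lambda)=\det[\lambda_j^{\alpha_l}]/\Delta(\lambda).$$

This ratio of generalized Vandermonde determinants extends continuously to $(0,\infty)^p$ and is positive there. We apply it to a matrix through its eigenvalues.

The polynomial $P(d)=\prod_{j<l}(d_j+d_l)=\Delta(d^2)/\Delta(d)$ is the Schur polynomial of the partition $(p-1,\dots,1,0)$. By the Littlewood–Richardson rule [17],

$$P(d)^3=\sum_\eta c_\eta\frac{\det[d_j^{\eta_l+p-l}]}{\Delta(d)},\qquad c_\eta\ge0,$$

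where the sum is over partitions with $3(p-1)\ge\eta_1\ge\dots\ge\eta_p\ge0$. Dividing by $P(d)\prod d_j^{p-1}$ gives

$$J(A,B)=\sum_\eta c_\eta\,\phi_{\alpha(\eta)}(AB^{-1}),\qquad \alpha_l(\eta)=\frac{\eta_l+1-l}{2}\in\Big[-\frac{p-1}2,\frac{3(p-1)}2\Big]. \tag{4}$$

Let $V\sim CW_a(I)$, and let $C\in\mathcal H$ have distinct eigenvalues $c_l$. By the Harish-Chandra–Itzykson–Zuber formula [16, 19], the eigenvalues of $CV$ have density

$$\text{const}(a,p)\;|C|^{p-1-a}\,\frac{\Delta(\lambda)}{\Delta(c)}\,\det[e^{-\lambda_j/c_l}]\prod_j\lambda_j^{a-p}.$$

Apply Andréief's identity, $\int\det[f_l(\lambda_j)]\det[g_l(\lambda_j)]\,d\lambda=p!\det[\int f_jg_l]$. Fixing the constant by the case $\alpha_l=p-l$, where $\phi_\alpha=1$, we obtain

$$\mathrm E\phi_\alpha(CV)=\phi_\alpha(C)\prod_l\frac{\Gamma(a-p+1+\alpha_l)}{\Gamma(a+1-l)}, \tag{5}$$

provided the gamma arguments are positive. Repeated eigenvalues follow by continuity. Since $\phi_\alpha(1/\lambda)=\phi_{\alpha'}(\lambda)$ with $\alpha'_l=p-1-\alpha_{p+1-l}$, we also have

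$$\mathrm E\phi_\alpha(CV^{-1})=\phi_\alpha(C)\prod_l\frac{\Gamma(a-\alpha_l)}{\Gamma(a+1-l)}. \tag{6}$$

For the exponents in (4), all gamma arguments are positive because $a>3(p-1)/2$. Let $\gamma_\alpha>0$ be the product of the gamma factors in (5) and (6). Integrating first over $V_2$ and then over $V_1$ gives $\mathrm E\phi_\alpha(V_1^{-1}V_2)=\gamma_\alpha\phi_\alpha(AB^{-1})$. The required function is

$$\tilde J(V_1,V_2)=\sum_\eta\frac{c_\eta}{\gamma_{\alpha(\eta)}}\,\phi_{\alpha(\eta)}(V_1^{-1}V_2). \tag{7}$$

∎

**Proof of Lemma 3.** Put $A=\Sigma_1^{-1}$, $B=\Sigma_2^{-1}$ and $G=A\#B$, and for now let $A,B$ range over all of $\mathcal H$. By Lemma 2, the Laplace transform of $g$ at $(A,B)$ is a constant times $J(A,B)|AB|^{-a}$.

Multiply (1) by $h(S)$ and by the density of $(W_1,W_2)$, and substitute $V_i=W_i-X_i^\dagger X_i$. Lemma 1 gives

$$\mathrm E\iint h(S)\,\pi\,dX_1dX_2=c\,|AB|^{k}\cdot\frac{J}{|AB|^{a}}\cdot\frac1{|G|^pJ}\int_{\mathcal H}h(S)|S|^{r-p}e^{-\operatorname{tr}GS}dS.$$

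Now $|AB|=|G|^2$ and $2k-2a-p=r$. The right side is therefore $c'$ times the expectation of $h$ under $CW_r(G^{-1})$, where $c'>0$ does not depend on $A$ or $B$.

Taking $h=1$ on $\mathcal H$ shows that the statistic $\iint\pi\,dX_1dX_2$ has expectation $c'$ for all $A,B$. The laws of $(W_1,W_2)$ form a complete exponential family, so this statistic equals $c'$ almost everywhere. Thus $\pi/c'$ is a conditional probability density, and $S\sim CW_r(\Sigma_1\#\Sigma_2)$.

The columns of $S^{1/2}Q$ are then independent circular complex normal vectors with covariance $\Sigma_1\#\Sigma_2$. When this matrix is real, their real and imaginary parts are independent, each with half that covariance. Finally, $2r\ge2\nu-8p+2$. ∎

**Proof of Lemma 4.** Put $a_0=2(M+2)^3$. Fix $\Omega\in\mathcal P^K$ and a real symmetric tuple $Z\ne0$. Let $z_{ij}$ be the eigenvalues of $\Omega_i^{-1}Z_i$, and set

$$v=\sum_{i,j}a_iz_{ij}^2/a_0\ge\max z_{ij}^2.$$

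For $\kappa>\sqrt v$, the tuples $P_\pm=\Omega\pm Z/\kappa$ lie in $\mathcal P^K$. The function $f(y)=\psi(P_-+yP_+)$ extends to $\mathbb C\setminus(-\infty,0]$ as $c^{-1}\psi(cP_-+cyP_+)$, where $\operatorname{Re}c>0$ and $\operatorname{Re}cy>0$. Letting $c\to-\mathrm i$ shows that $\operatorname{Im}f\ge0$ on the upper half-plane. Since $f\ge0$ on $(0,\infty)$, it follows from [20, Theorem 6.2] that $f$ is a positive mixture of the functions $y/\{s+(1-s)y\}$, $0\le s\le1$.

Write $\Omega+zZ=\tfrac12(1-\kappa z)P_-+\tfrac12(1+\kappa z)P_+$. Then $\psi(\Omega+zZ)$ is a positive mixture, over $|\xi|\le\kappa$, of the functions

$$\frac{1-\kappa^2z^2}{1+\xi z}=1-\xi z-\frac{(\kappa^2-\xi^2)z^2}{1+\xi z}.$$

Define $\chi(Z)=\Psi(\Omega+\mathrm iZ)\Psi(\Omega)^{-1}e^{-\mathrm i(\log\Psi)'(\Omega)[Z]}$. It follows that

$$-\log\chi(Z)=\int\frac{\rho(d\xi)}{1+\mathrm i\xi}+\sum_{i,j}a_i\int_0^1\frac{sz_{ij}^2}{1+\mathrm isz_{ij}}\,ds, \tag{8}$$

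where $\rho$ is a nonnegative measure on $[-\kappa,\kappa]$ with mass $b=-\psi''(\Omega)[Z,Z]/2$.

The quantity $\sigma^2=2b+a_0v$ is a positive definite quadratic form in $Z$. Estimating (8) and letting $\kappa\downarrow\sqrt v$ gives

$$\Big|\log\chi+\frac{\sigma^2}2\Big|\le\frac{\sigma^3}{2\sqrt{a_0}},\qquad -\log|\chi|\ge\frac b{1+v}+\frac{a_0}2\log(1+v)\ge\frac{a_0}2\log\Big(1+\frac{\sigma^2}{a_0}\Big).$$

Hence $|\chi-e^{-\sigma^2/2}|\le\sigma^3(1+\sigma^2/a_0)^{-a_0/2}/(2\sqrt{a_0})$. With $t=(M+3)/2$, polar coordinates for $\sigma$ give

$$\frac{\int|\chi-e^{-\sigma^2/2}|\,dZ}{\int e^{-\sigma^2/2}\,dZ}\le\frac1{2\sqrt{a_0}}\cdot\frac{2^{3/2}\Gamma(t)}{\Gamma(M/2)}\cdot\frac{(a_0/2)^t\,\Gamma(a_0/2-t)}{\Gamma(a_0/2)}.$$

The second factor is the third moment of a chi variable with $M$ degrees of freedom, so it is at most $(M+2)^{3/2}$. The third is at most $\{1-(M+5)/a_0\}^{-t}\le2$. The product is less than one, so $\int\chi\,dZ>0$.

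With $\langle W,\Omega\rangle=\sum\operatorname{tr}W_i\Omega_i$, define

$$u(W)=(2\pi)^{-M}\int e^{\langle W,\Omega+\mathrm iZ\rangle}\Psi(\Omega+\mathrm iZ)\,dZ.$$

This function is real and continuous, and by Cauchy's theorem it does not depend on $\Omega$. The first term of (8) has nonnegative real part, so

$$|u(W)|\le c\,e^{\langle W,\Omega\rangle-\psi(\Omega)}\prod|\Omega_i|^{(p+1)/2-a_i}. \tag{9}$$

Suppose $\langle W,\Omega\rangle<\psi(\Omega)$ for some $\Omega$. Scaling $\Omega$ to infinity in (9) gives $u(W)=0$. This covers every $W$ outside the closure of $\mathcal P^K$.

Otherwise, for $\epsilon>0$, the function $\langle W+\epsilon I,\Omega\rangle+\log\Psi(\Omega)$ is at least $\sum(\epsilon\operatorname{tr}\Omega_i-a_i\log|\Omega_i|)$, so it attains its minimum. Evaluated at the minimizer, $u(W+\epsilon I)$ is a positive multiple of $\int\chi\,dZ$. By continuity, $u(W)\ge0$.

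By (9) at $\Omega/2$, the function $u(W)e^{-\langle W,\Omega\rangle}$ is integrable. Fourier inversion shows that its integral is $\Psi(\Omega)$. ∎

**Proof of Lemma 5.** Take all means to be zero. The Hellinger affinity of $N_p(0,A)$ and $N_p(0,B)$ is $\prod_j\cosh(x_j/2)^{-1/2}$, where the $x_j$ are the log eigenvalues of $A^{-1}B$. Its negative logarithm is at most $d(A,B)^2/16$, and the two are asymptotically equal when either tends to zero.

Divide each geodesic from $\Sigma_i$ to $\Sigma_i'$ into $L$ equal steps, and put $\delta^2=\sum n_id(\Sigma_i,\Sigma_i')^2$. The data laws at consecutive points have affinity at least $e^{-\delta^2/(16L^2)}$, and randomization cannot decrease affinity. As $L\to\infty$, consecutive targets are therefore at distance at most $\{1+o(1)\}\delta/(L\sqrt m)$, uniformly along the path. Summing proves the first claim.

For the second, take $L=\lceil\sqrt N\rceil$ and put $\delta_0^2=\sum w_id(\Sigma_i,\Sigma_i')^2$. The affinity of consecutive data laws is at least $e^{-\delta_0^2/16}-o(1)$. The same holds for the laws $N_p(0,F)^{\otimes m}$, since affinity is uniformly continuous in total variation. Consecutive targets are thus at distance at most $\{\delta_0+o(1)\}/\sqrt m$. Sum over the steps and use $L/\sqrt m\to1$. ∎

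**Proof of Theorem 1.** Lemma 3 with $\nu=n-1$ gives the first statement. For $K=2^L$, merge the samples in pairs for $L$ rounds. The sizes satisfy $\nu_0=n-1$ and $\nu_{l+1}=2\nu_l-8p+2\ge\nu_l$. Hence $\nu_L=N-8(K-1)p+K-2$. ∎

**Proof of Theorem 2.** (a) Let $m_i$ be the summands defining $m$. Write $m=2^Lu$ with $L$ a nonnegative integer and $p\le u<2p$. Round each $m_i/u$ up or down to an integer $k_i$ so that $\sum k_i=2^L$.

A *sample of level $l$* will consist of $\lfloor2^lu\rfloor+8p$ independent centered normal vectors with a common covariance. For each term $2^l$ in the binary expansion of $k_i$, take a disjoint sample of level $l$ from batch $i$.

If $k_i\ge1$, then $m_i>0$ and $k_iu\le m_i+2p\le n_i$. The expansion has at most $\log_2(1+k_i)$ terms. The number of vectors used is therefore at most

$$m_i+2p+8p\log_2(1+n_i/p)\le n_i-1.$$

By Lemma 3, two independent samples of level $l$ give $2\lfloor2^lu\rfloor+8p+2$ vectors, enough for a sample of level $l+1$. Merge until no two levels agree. Since the sum of $2^l$ over the samples remains $2^L$, one sample of level $L$ is left. It has at least $m$ vectors.

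(b) For $0<t<1$,

$$A\#_tB=\frac{\sin\pi t}{\pi}\int_0^\infty(A^{-1}+sB^{-1})^{-1}s^{t-1}ds.$$

Sums and inverses preserve the class of complex symmetric matrices with positive definite real part. So $\#_t$ extends holomorphically to this class and takes values in it. The Karcher mean is the pointwise limit of a fixed sequence of compositions of such means [21]. By the theorems of Montel and Vitali, $\psi_S(\Omega)=\operatorname{tr}S\Lambda_w(\Omega)$ satisfies the assumptions of Lemma 4 for every $S\in\mathcal P$.

Let $W_i$ be the centered scatter matrices. Put $\nu_i=n_i-1$, $\Omega_i=\Sigma_i^{-1}/2$ and $a_i=(\nu_i-w_im)/2$. Let $u_S$ be the function from Lemma 4; its defining integral is jointly continuous in $(S,W)$. Set

$$\pi(S\mid W)=|S|^{(m-p-1)/2}\,u_S(W)\prod|W_i|^{-(\nu_i-p-1)/2}.$$

Then

$$\mathrm E\,\pi(S\mid W)=c\,|\Lambda_w(\Omega)|^{m/2}|S|^{(m-p-1)/2}e^{-\operatorname{tr}S\Lambda_w(\Omega)}.$$

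This is a fixed multiple of the real Wishart density with $m$ degrees of freedom and scale $\Lambda_w(\Sigma_1,\dots,\Sigma_K)$. As in Lemma 3, completeness shows that a fixed multiple of $\pi$ is a conditional probability density. Draw $S$ from it, and regenerate $m$ vectors with a uniform frame. ∎

**Proof of Proposition 1.** Let $E_i$ be the matrix with columns $\hat\Sigma_i^{-1/2}(Y_{ij}-\bar Y_i)$, $j\le m_i$. The law of these arrays is invariant under orthogonal transformations of $\mathbb R^{m_i}$ that fix $\mathbf 1$. Hence $E_i$ is uniform on $\{E:E\mathbf 1=0,\ EE^{\mathrm T}=(m_i-1)I\}$, and it is independent of $\bar Y_i$, $\hat\Sigma_i$ and all other arrays.

The scatter matrix of the full batch is a function of $\bar Y_i$, $\hat\Sigma_i$ and its remaining arrays. So the $E_i$ are mutually independent and independent of the merger's output. Formula (2) replaces the standardized residuals of that output by the $E_i$, and this leaves its law unchanged.

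For $\Sigma,\hat\Sigma\in\mathcal P$ with eigenpairs $(\lambda_j,u_j)$ and $(\hat\lambda_l,\hat u_l)$, put $r_{jl}=(\hat\lambda_l/\lambda_j)^{1/2}$. Since $(r-1)^2\le(r-1/r)^2$ for $r>0$,

$$\|\Sigma^{-1/2}\hat\Sigma^{1/2}-I\|^2=\sum_{j,l}(u_j^{\mathrm T}\hat u_l)^2(r_{jl}-1)^2\le\operatorname{tr}(\Sigma^{-1}\hat\Sigma+\Sigma\hat\Sigma^{-1}-2I).$$

For the sample covariance of $m_i$ normal vectors, the right side has mean $p(p+1)/(m_i-p-2)$.

The sum of squared errors in the proposition equals

$$(m_i-1)\|\Sigma^{*-1/2}\hat\Sigma_i^{*1/2}-\Sigma_i^{-1/2}\hat\Sigma_i^{1/2}\|^2+m_i\|\Sigma^{*-1/2}\bar\xi_i-\Sigma_i^{-1/2}(\bar Y_i-\mu_i)\|^2.$$

By $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, its mean is at most $4m_ip(p+1)/(m_i-p-2)+4p$. Divide by $pm_i$. ∎

**Proof of Theorem 3.** Take all $\mu_i=0$ and $m\ge1$. Let $W_i=\sum_jY_{ij}Y_{ij}^{\mathrm T}$, and let $S$ be the corresponding matrix for the output. Put $\Omega_i=\Sigma_i^{-1}$ and $H(\Omega)=F(\boldsymbol\Sigma)^{-1}$. The identity $mF=\mathrm ES$ expresses $F$ through a convergent Laplace transform, so $H$ is smooth.

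Write $\mathrm E_0$ for expectation when all $\Sigma_i=I$. The likelihood ratio of the output is the conditional expectation of that of the data. Therefore

$$\mathrm E_0\Big[e^{-\frac12\sum\operatorname{tr}(\Omega_i-I)W_i}\,\Big|\,S\Big]=\frac{|H(\Omega)|^{m/2}}{\prod|\Omega_i|^{n_i/2}}\;e^{-\frac12\operatorname{tr}\{H(\Omega)-I\}S}. \tag{10}$$

Almost surely this holds on a countable dense set of $\Omega$, and hence for all $\Omega$ by continuity of Laplace transforms.

If $\Omega_i'\succeq\Omega_i$ for all $i$, the left side of (10) is no larger at $\Omega'$ than at $\Omega$. So $\operatorname{tr}\{H(\Omega')-H(\Omega)\}S$ is bounded below on the support of $S$. That support contains $svv^{\mathrm T}$ for all $s>0$ and all $v$. Hence $H$, and with it $F$, is monotone in the positive semidefinite order.

(a) Lemma 5, applied with equal covariances across batches, gives $\ell=N-m\ge0$. Suppose that $m>\max(n_1,n_2)$ and $\ell<p$. Then $\ell<\min(n_1,p)$.

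Put $T=W_1+W_2-S$. Taking $\Omega_1=\Omega_2=\Omega$ in (10) gives $\mathrm E_0e^{-\operatorname{tr}(\Omega-I)T/2}=|\Omega|^{-\ell/2}$. So $T$ is Wishart with $\ell$ degrees of freedom and has rank at most $\ell$. Since $S\succeq W_1-T$, the Courant–Fischer theorem gives

$$\lambda_1(S)\ge\lambda_{\ell+1}(W_1)>0,$$

with eigenvalues in decreasing order. This holds almost surely under every parameter value, because the joint laws of data and output are mutually absolutely continuous.

Taking expectations at $(\Sigma_1,\Sigma_2)=(I,\epsilon I)$ gives $\lambda_1\{F(I,\epsilon I)\}\ge c>0$, with $c$ independent of $\epsilon\in(0,1)$. Let $v$ be a corresponding unit eigenvector, and put $\Theta=I-(1-\epsilon)vv^{\mathrm T}$.

By monotonicity, $\Theta\preceq F(I,\Theta)\preceq I$. This forces $F(I,\Theta)=I-(1-f)vv^{\mathrm T}$ for some $f$. Also $F(I,\Theta)\succeq F(I,\epsilon I)$, so $f\ge c$. Lemma 5, applied to $(I,\Theta)$ and $(\Theta,\Theta)$, gives

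$$m\log^2(f/\epsilon)\le n_1\log^2(1/\epsilon).$$

Letting $\epsilon\to0$ yields $m\le n_1$, a contradiction.

(b) The logarithm of (10) is affine in $S$, so the conditional means and variances of the entries of $W_i$ are affine in $S$. The linear part $\Pi_i$ of $\mathrm E_0(W_i\mid S)$ is the adjoint of $\partial H/\partial\Omega_i$ at $(I,\dots,I)$. It preserves positive semidefiniteness because $H$ is monotone. Also $\sum\Pi_i$ is the identity, because $H(\Omega,\dots,\Omega)=\Omega$.

Thus $0\preceq\Pi_i(vv^{\mathrm T})\preceq vv^{\mathrm T}$, and so $\Pi_i(vv^{\mathrm T})=c_i(v)vv^{\mathrm T}$. Applying $\Pi_i$ to

$$(u+v)(u+v)^{\mathrm T}+(u-v)(u-v)^{\mathrm T}=2uu^{\mathrm T}+2vv^{\mathrm T}$$

for linearly independent $u,v$ shows that $c_i$ is constant. Choose $i$ with $c_i>0$. Since $W_i$ has rank at most $n_i<p$,

$$c_i^2\,\lambda_{n_i+1}(S)^2\le\mathrm E_0(\|W_i-c_iS\|^2\mid S)\le C(1+\|S\|).$$

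The outer inequality extends to the support of $S$. If $m>n_i$, that support contains all positive multiples of a projection of rank $n_i+1$, and the inequality fails. Hence $m\le n_i$.

(c) Fix $i$ with $c_i>0$, and set all other covariances to $\epsilon I$. Apply Lemma 5 with $\Sigma_i=I$ and $\Sigma_i'=2I$, and let $\epsilon\to0$. This gives $m\le n_i$.

(d) Sufficiency, completeness and the moments of Wishart determinants give, for $s\ge0$,

$$\mathrm E(|S|^s\mid W)=c(s)\prod|W_i|^{w_is},\qquad c(s)\propto\prod_{j=1}^p\frac{\Gamma\{(m+1-j)/2+s\}}{\prod_i\Gamma\{(n_i+1-j)/2+w_is\}}.$$

Here $\sum w_i=1$ because $F$ is a target. By Hölder's inequality, $\log c$ is convex. The expansion $(\log\Gamma)''(x+s)=s^{-1}-(x-\tfrac12)s^{-2}+O(s^{-3})$ then gives

$$0\le\lim_{s\to\infty}s^2(\log c)''(s)=\frac p2\Big\{N-m-\frac{(K-1)(p+1)}2\Big\}.$$

∎

**Proof of Theorem 4.** Fix $\boldsymbol\Sigma$ and put $C=F(\boldsymbol\Sigma)$. Lemma 5 with $\boldsymbol\Sigma'=(\Theta,\dots,\Theta)$ gives

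$$d(C,\Theta)^2\le\sum w_i\,d(\Sigma_i,\Theta)^2\qquad\text{for all }\Theta\in\mathcal P. \tag{11}$$

We have $d(A,e^sI)^2=ps^2-2s\log|A|+\|\log A\|^2$. Letting $s\to\pm\infty$ in (11) proves the determinant identity.

Let $K=2$. Since (11) is invariant under congruence, we may assume that $\Sigma_1$ and $\Sigma_2$ are diagonal and $\Sigma_1\#_{w_2}\Sigma_2=I$. For $\Theta=\exp(\mp se_je_j^{\mathrm T})$, the right side of (11) is $s^2+c$, with $c$ independent of $s$. For the two signs, $d(C,\Theta)$ is at least $s+\log C_{jj}$ and $s+\log(C^{-1})_{jj}$, respectively.

Letting $s\to\infty$ gives $C_{jj}\le1$ and $(C^{-1})_{jj}\le1$ for every $j$. Hence $\operatorname{tr}(C+C^{-1})\le2p$, which forces $C=I$. ∎

**Proof of Corollaries 1 and 2.** One batch alone gives $n-1$ vectors with target $\Sigma_1$, and $2n-8p\le n-1$ when $n<5p$. Corollary 1 now follows from Theorems 1 and 3(a).

For Corollary 2, the blocks are independent, and geometric means and square roots act blockwise. Apply Theorem 1 and Proposition 1 to each block, with independent randomization and $m_1=m_2=n-4q$. ∎
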